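# Sharp limits for estimating the shape of a stochastic generalized logistic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the shape parameter $m$ of the equation $dX=\alpha X[1-(X/K)^m]\,dt+\sigma X\,dB$ can be estimated from one path on $[0,T]$, in the persistent case $\sigma^2<2\alpha$. If the initial law is the invariant one, any other shape $m'$ can be fitted, by adjusting $\alpha$ and $K$, to within Kullback–Leibler divergence $\sigma^2T(m-m')^2/16$. This holds for every $T$, and the constant $1/16$ is optimal. We then take a fixed initial size below $K$, drift parameters in a compact box, and $\sigma$ bounded away from the extinction threshold. In this setting the maximum likelihood estimator of $m$ is asymptotically normal and efficient uniformly in $\sigma$, with an explicit variance of order $(\sigma^{-2}+\sigma^2T)^{-1}$. The minimax root mean squared error, over the drift parameters and $\sigma$, has order $T^{-1/4}$ for both $m$ and $\alpha$, and we find the exact constants. When $K$ is known, this rate for $m$ is also attained from observations at a fixed step.

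## 1. Introduction and contribution

The Richards equation [14], called the theta-logistic model in ecology, adds a shape parameter $m$ to logistic growth. Baltazar-Larios, Delgado-Vences, Diaz-Infante and Lince Gomez [1] study its version with multiplicative noise of intensity $\sigma$, the stochastic generalized logistic differential equation (SGLDE). They derive the maximum likelihood estimator (MLE) of the growth rate $\alpha$ and of $m$, state that it is consistent as $T\to\infty$, and report small errors in simulations with $T=10$. They leave asymptotic normality open.

This paper asks how much any estimator can gain from a longer record.

**Our contribution.** We prove four results.

1. A persistent population in equilibrium supplies less than $\sigma^2(m-m')^2/16$ units of Kullback–Leibler information per unit time against a shape $m'$, when $\alpha$ and $K$ are unknown. The bound is non-asymptotic and sharp, and it involves neither $\alpha$ nor $K$ (Theorem 3.1).
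2. The MLE of $m$ is asymptotically normal and efficient as $T\to\infty$, however $\sigma$ varies with $T$. One explicit formula gives its variance in all regimes (Theorem 3.2).
3. The best error bound that holds for all noise levels has order $T^{-1/4}$. The MLE attains the exact minimax constant, and the hardest noise level has order $T^{-1/4}$ (Theorem 3.3).
4. For known $K$, an explicit estimator of $m$ attains this rate from equally spaced data, without knowing $\sigma$ (Theorem 3.4).

Results 2–4 assume a fixed initial size below $K$, a compact parameter box, and $\sigma$ bounded away from $\sqrt{2\alpha}$.

**Logistic deterministic equation.** Put $\kappa=\alpha m$. The solution of $x'=\alpha x[1-(x/K)^m]$ with $x(0)=x_0$ satisfies
$$
(K/x(t))^m-1=\big((K/x_0)^m-1\big)e^{-\kappa t}.\tag{1.1}
$$
In the variable $y=\log(x/K)$ the equation reads $y'=-\kappa y-\frac12\kappa m y^2+O(y^3)$.

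This suggests the size of the information about $m$. The growth phase lasts a time of order one and contributes order $\sigma^{-2}$. Afterwards $y$ has order $\sigma$, and only the quadratic term separates $m$ from $\kappa$. A signal of size $\sigma^2$ in noise of size $\sigma$ contributes order $\sigma^2T$. The sum is smallest when $\sigma\asymp T^{-1/4}$.

**Literature review.** Polansky et al. [13] exhibit ridges and multiple modes in the likelihood of related discrete-time models. Clark et al. [5] show by simulation that $\alpha$ and $m$ trade off at a constant product, which makes fits to census data unreliable. Theorem 3.1 gives a sharp form of this obstruction that applies to every statistical method. That process noise can also improve identifiability is discussed in [3].

For $m=1$, likelihood inference is studied in [7], and identifiability from stationary and transient data in [4]. The general theory covers fixed $\sigma$ with $T\to\infty$ [11], and fixed $T$ with $\sigma\to0$ [10]. The least favourable case here lies in neither regime. Exact minimax constants at slow rates, near a loss of identification, are obtained for other models by Yang and Wu [17]. We know of no earlier minimax result for the shape of the SGLDE.

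Section 2 introduces the model and Section 3 states the results. Section 4 compares them with the simulations of [1], and Section 5 concludes. The proofs are in the Appendix.

## 2. A stochastic generalized logistic differential equation

**Stochastic extension.** For $\theta=(\alpha,m,K)\in(0,\infty)^3$ and $\sigma>0$, consider the Itô equation
$$
dX_t=X_t\,g_\theta(X_t)\,dt+\sigma X_t\,dB_t,\qquad g_\theta(x)=\alpha[1-(x/K)^m].\tag{2.1}
$$
As in [1], the law of $X_0$ is the same for all parameter values. Put $\lambda=\alpha-\sigma^2/2$. The process $Y_t=\log(X_t/K)$ satisfies
$$
dY_t=b(Y_t)\,dt+\sigma\,dB_t,\qquad b(y)=\lambda-\alpha e^{my},
$$
and is given for all $t\ge0$ by
$$
e^{-mY_t}=e^{-m(\lambda t+\sigma B_t)}\Big(e^{-mY_0}+\kappa\int_0^te^{m(\lambda r+\sigma B_r)}dr\Big).\tag{2.2}
$$

We assume $\lambda>0$. Then $Y$ is ergodic and reversible. Its invariant law $\pi$ has a log-concave density $p$ with $p'/p=2b/\sigma^2$ (see, e.g., [6]). Define
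$$
\nu=\frac{2\lambda}{m\sigma^2},\qquad \rho=\nu+\frac1m,\qquad Z=\rho e^{mY}.
$$
Under $\pi$, the variable $Z$ has the gamma law with shape $\nu$ and scale $1$, and $b(Y)=\frac12m\sigma^2(\nu-Z)$.

*Remark 1.* Some restriction on $\sigma$ is necessary. If $\lambda<0$, then $X_t\le X_0e^{\lambda t+\sigma B_t}$ decays exponentially for every $m$. For parameters differing only in $m$, the integral $\int_0^\infty(g_\theta-g_{\theta'})^2(X_t)\,dt$ is then finite under both laws. These laws are therefore equivalent on $[0,\infty)$ [9, Ch. IV], and no estimator of $m$ is consistent. The consistency theorem of [1] is stated without such a restriction, and we do not use it.

**Aim.** We seek lower bounds for all estimators of $m$, together with estimators that attain them. We treat both known $K=1$, as in [1], and unknown $K$.

## 3. Model and data

### 3.1. Continuous (complete) observation

The quadratic variation of the path determines $\sigma$. For fixed $\sigma$, the laws $\mathbb P^T_\theta$ of $(X_t)_{t\le T}$ are equivalent [12, Ch. 7], with log-likelihood
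$$
l_T(\theta)=\frac1{\sigma^2}\int_0^Tg_\theta(X_t)\frac{dX_t}{X_t}-\frac1{2\sigma^2}\int_0^Tg_\theta(X_t)^2dt.\tag{3.1}
$$

#### 3.1.1. A bound on the information in equilibrium

**Theorem 3.1.** *Fix $\theta$ and $\sigma$ with $\sigma^2<2\alpha$, and take the invariant law of $X$ under $\theta$ as the common initial law. Let $m'>0$, $m'\ne m$, and $\delta=\frac12(m'/m-1)^2$. For every $T>0$,*
$$
\frac{\nu}{\nu+1+\delta}\cdot\frac{\sigma^2T(m-m')^2}{16}\ \le\ \min_{\alpha',K'>0}\mathrm{KL}\big(\mathbb P^T_\theta\,\big\|\,\mathbb P^T_{(\alpha',m',K')}\big)\ <\ \frac{\sigma^2T(m-m')^2}{16}.
$$
*The minimizer does not depend on $T$ and satisfies $\sigma^2<2\alpha'$.*

Letting $\nu\to\infty$ shows that $1/16$ is optimal for every pair $m,m'$.

*Remark 2.* A test with both error probabilities at most $0.05$ requires divergence at least $0.9\log19$. Under the assumptions of Theorem 3.1, testing $m$ against $m'$ with $\alpha$ and $K$ unknown therefore requires
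$$
T>\frac{42}{\sigma^2(m-m')^2}.
$$
If $\sigma^2=0.01$ per year, separating $m=1$ from $m=2$ takes more than 4,200 years of error-free observation, however strongly the population is regulated.

#### 3.1.2. Asymptotic normality and efficiency of the MLE

**Assumption 1.** The sets $\Theta$ and $\Theta^*$ are compact boxes with nonempty interior, either in $(0,\infty)^2\times\{1\}$ ($K$ known) or in $(0,\infty)^3$ ($K$ unknown). The true parameter lies in $\Theta$, which is contained in the interior of $\Theta^*$. For fixed $x_0$ and $\bar\sigma$,
$$
X_0=x_0\in(0,\min_\Theta K),\qquad 0<\sigma\le\bar\sigma,\qquad \bar\sigma^2<2\min_\Theta\alpha.
$$

The MLE $\hat\theta=(\hat\alpha,\hat m,\hat K)$ is any measurable maximizer of (3.1) over $\Theta^*$. For known $K$, an interior maximizer solves the likelihood equations of [1].

The growth phase enters the variance through
$$
a_k=\int_{(x_0/K)^m}^1\frac{(1-w)^{2-k}(1-w+w\log w)^k}{w(1-w)}\,dw,\qquad k=0,1,2.
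$$
For the equilibrium phase, let $\psi$ be the digamma function, $d=\psi(\nu+1)-\log\rho$, and $\Lambda=\nu(\nu+1)\psi'(\nu+1)-\nu$. Set
$$
\gamma=\begin{cases}\dfrac\Lambda4+\dfrac{\nu(\rho d+1/m)^2}{4(\nu+m^{-2})},&K\text{ known},\\[2ex]\dfrac\Lambda4,&K\text{ unknown},\end{cases}
\qquad
\gamma_0=\begin{cases}\dfrac3{16},&K\text{ known},\\[2ex]\dfrac18,&K\text{ unknown}.\end{cases}\tag{3.2}
$$
We show below that $\gamma\to\gamma_0$ as $\sigma\to0$. Finally, define
$$
J_T(\theta,\sigma)=\frac{\alpha}{m^3\sigma^2}\Big(a_2-\frac{a_1^2}{a_0+m^2\sigma^2T/2}\Big)+\gamma\,\sigma^2T.\tag{3.3}
$$

**Theorem 3.2.** *Under Assumption 1, $J_T\asymp\sigma^{-2}+\sigma^2T$ for large $T$, uniformly in $\theta$ and $\sigma$, and the following hold.*

(i) *Along every sequence $(T,\theta,\sigma)$ with $T\to\infty$, $\theta\in\Theta$ and $\sigma\in(0,\bar\sigma]$,*
$$
\sqrt{J_T(\theta,\sigma)}\,(\hat m-m)\Longrightarrow\mathcal N(0,1),
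$$
*and all moments converge.*

(ii) *For every $\theta$ interior to $\Theta$, every neighbourhood $O\subset\Theta$ of $\theta$, and every choice of $\sigma_T\in(0,\bar\sigma]$,*
$$
\liminf_{T\to\infty}\ J_T(\theta,\sigma_T)\,\inf_{\tilde m}\sup_{\theta'\in O}\mathbb E_{\theta',\sigma_T}(\tilde m-m')^2\ge1,
$$
*where the infimum is over all estimators.*

*Remark 3.* Put $A(\theta)=\alpha a_2/m^3$. For small $\sigma$, the mean squared error of $\hat m$ has two plateaus before it decreases like $1/T$.

| Length of the record | Mean squared error, to first order |
|---|---|
| $1\ll T\ll\sigma^{-2}$ | $\sigma^2m^3/[\alpha(a_2-a_1^2/a_0)]$ |
| $\sigma^{-2}\ll T\ll\sigma^{-4}$ | $\sigma^2/A(\theta)$ |
| $T\gg\sigma^{-4}$ | $1/(\gamma_0\sigma^2T)$ |

For unknown $K$, the inequality $\psi'(x)<1/(x-\frac12)$, valid for $x>\frac12$, gives $\gamma<1/8$. At any fixed noise level the asymptotic variance then exceeds $8/(\sigma^2T)$.

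#### 3.1.3. The minimax risk

**Theorem 3.3.** *Under Assumption 1,*
$$
\lim_{T\to\infty}\sqrt T\ \inf_{\tilde m}\ \sup_{\theta\in\Theta,\ 0<\sigma\le\bar\sigma}\mathbb E_{\theta,\sigma}(\tilde m-m)^2=\max_{\theta\in\Theta}\frac1{2\sqrt{\gamma_0A(\theta)}},
$$
$$
\lim_{T\to\infty}\sqrt T\ \inf_{\tilde\alpha}\ \sup_{\theta\in\Theta,\ 0<\sigma\le\bar\sigma}\mathbb E_{\theta,\sigma}(\tilde\alpha-\alpha)^2=\max_{\theta\in\Theta}\frac{(\alpha/m)^2}{2\sqrt{\gamma_0A(\theta)}}.
$$
*The MLE attains both limits.*

The lower bounds come from the noise level $\sigma^4=A(\theta)/(\gamma_0T)$. At a given $\theta$, not knowing $K$ multiplies both expressions by $\sqrt{3/2}$.

### 3.2. Discrete (incomplete) case

The lower bounds above apply to every possibly randomized function of the path. In particular, they apply to the EM algorithm of [1]. We now show that a fixed sampling step suffices for the rate $T^{-1/4}$.

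Let $K=1$ be known and fix $\Delta>0$. Suppose that $X_{i\Delta}$ is observed for $i\le2n$, so that $T=2n\Delta$. Write
$$
\phi_s(y)=\frac{e^{sy}-1}s,\qquad \chi(y)=e^y\min(y^2,1),\qquad\langle F\rangle=\frac1n\sum_{i=n+1}^{2n}F(Y_{i\Delta}).
$$

**Algorithm 1.**

1. Choose $\theta'\in\Theta$ whose curve (1.1) minimizes the Euclidean distance from $(\log x(\Delta),\log x(2\Delta))$ to $(Y_\Delta,Y_{2\Delta})$. Let $\tilde m_1$ be its shape parameter.
2. Let $\tilde m_2$ minimize $|\langle e^y\phi_s\rangle|$ over the shapes $s$ allowed by $\Theta$.
3. Return $\tilde m=\tilde m_1$ if $\langle\chi\rangle\le n^{-1/2}$, and $\tilde m=\tilde m_2$ otherwise.

Step 2 rests on the equilibrium identity $\mathbb EX^{m+1}=\mathbb EX$, which involves neither $\alpha$ nor $\sigma$.

**Theorem 3.4.** *Under Assumption 1 with $K$ known and $\Delta$ fixed, there are $c,C>0$ such that, for all $n\ge1$, $\theta\in\Theta$ and $\sigma\in(0,\bar\sigma]$,*
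$$
\mathbb E_{\theta,\sigma}(\tilde m-m)^2\le\frac C{\sigma^{-2}+\sigma^2T}+Ce^{-cT}.
$$
*Hence the minimax mean squared error for $m$ from these data, over $\theta$ and $\sigma$, has exact order $T^{-1/2}$.*

## 4. Numerical study

Table 1 evaluates (3.3) for the four complete-data experiments of [1], where $K=1$ and $T=10$. We take $x_0=0.05$, which [1] specifies for its second experiment. We ran no new simulations. Since Theorem 3.2 is asymptotic, the comparison is only an illustration.

| $(\alpha,m,\sigma)$ | Mean squared error of $\hat m$ in [1] | $1/J_T$ | $1/(\gamma\sigma^2T)$ | $A/(\gamma_0\sigma^4)$ |
|---|---|---|---|---|
| $(0.7,\,0.6,\,0.01)$ | $0.0013$ | $0.0014$ | $5300$ | $3.6\times10^8$ |
| $(0.9,\,1,\,0.01)$ | $0.0013$ | $0.0015$ | $5300$ | $4.0\times10^8$ |
| $(1,\,2,\,0.05)$ | $0.10$ | $0.082$ | $210$ | $3.7\times10^5$ |
| $(2.5,\,15,\,0.01)$ | $0.30$ | $0.28$ | $5300$ | $1.7\times10^7$ |

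*Table 1. Reported and predicted errors.*

Formula (3.3) is within 20% of each reported value. The fourth column is the variance obtained by letting $T\to\infty$ with $\sigma$ fixed, and it is too large by a factor above $10^3$. The last column is the horizon at which the two terms of (3.3) become comparable.

## 5. Discussion-Conclusion

**Statement of principal findings.** Under Assumption 1, no estimator improves on the MLE of $m$ in the local asymptotic minimax sense. The rate $T^{-1/2}$ holds at each noise level, but the best rate uniform in the noise is $T^{-1/4}$.

**Strengths and weaknesses of the study.** Theorem 3.1 covers every horizon and every persistent parameter value, but uses the invariant initial law. The other theorems use a compact parameter set and stay away from $\sigma^2=2\alpha$. For discrete data we obtain the rate but not the constant.

**Related work.** Theorem 3.1 reduces to bounds on Gurland's ratio of gamma functions [8]. Bounding this ratio from below by Gauss's hypergeometric sum is a device of Watson [16]. We prove the bounds we need and claim no priority for them. Our use of Lyapunov functions and the Poisson equation follows standard practice; the additional work is to track the exact powers of $\sigma$.

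**Meaning of the study.** Table 1 indicates that the accuracy reported in [1] comes mainly from the growth phase. Once a population with little noise has settled, a longer record helps very slowly.

**Unanswered questions and future research.** It remains to find the minimax constant for a fixed sampling step, and the minimax risk when $\sigma^2$ may approach $2\alpha$.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Put $r=m'/m$. Under $(\alpha',m',K')$, the drift of $Y=\log(X/K)$ is $c_0-c_1Z^r$, where
$$
c_0=\alpha'-\sigma^2/2,\qquad c_1=\alpha'(K/K')^{m'}\rho^{-r}.
$$
By (3.1) and stationarity under $\theta$, the divergence equals
$$
\frac T{2\sigma^2}\,\mathbb E\Big[\tfrac12m\sigma^2(\nu-Z)-c_0+c_1Z^r\Big]^2.
$$
The gamma moments give $\operatorname{Cov}(Z,Z^r)=r\,\mathbb EZ^r$ and $\operatorname{Var}Z^r=(G(\nu)-1)(\mathbb EZ^r)^2$, where
$$
G(\nu)=\frac{\Gamma(\nu)\Gamma(\nu+2r)}{\Gamma(\nu+r)^2}.
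$$
The least squares solution has $c_1>0$ and $c_0=c_1\mathbb EZ^r>0$. It therefore corresponds to parameters $\alpha'>\sigma^2/2$ and $K'>0$. The minimum is
$$
\frac{m^2\sigma^2T}8\,D,\qquad D=\nu-\frac{r^2}{G(\nu)-1}.
$$
Since $m^2\delta=(m-m')^2/2$, it suffices to prove $\nu\delta/(\nu+1+\delta)\le D<\delta$.

*Upper bound.* This is clear if $\nu\le\delta$. For $x>\delta$, put $G_1(x)=1+r^2/(x-\delta)$. Direct calculation gives
$$
\frac{G(x)}{G(x+1)}=1+\frac{r^2}{x(x+2r)},\qquad\frac{G_1(x)}{G_1(x+1)}=1+\frac{r^2}{(x-\delta)(x+2r+\delta)}.
$$
The second denominator is positive and equals $x(x+2r)-(r^2-1)^2/4$. So $G/G_1$ increases strictly along $\nu,\nu+1,\dots$, and its limit is $1$. Hence $G(\nu)<G_1(\nu)$, which is the inequality $D<\delta$.

*Lower bound.* Gauss's summation formula gives
$$
G(\nu)={}_2F_1(-r,-r;\nu;1)=\sum_{k\ge0}\frac{((-r)_k)^2}{(\nu)_k\,k!}\ge1+\frac{r^2}\nu\Big(1+\frac\delta{\nu+1}\Big).
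$$
Substituting in $D$ gives $D\ge\nu\delta/(\nu+1+\delta)$. ∎

### A.2. Two estimates uniform in the noise

Assumption 1 is in force from now on. The constants $c,C>0$ may change from line to line, but never depend on $\theta,\sigma,t,T$ or on the trial shape $s$. The latter ranges over the shapes allowed by $\Theta^*$. We write $\|\cdot\|_q$ for the $L^q$ norm, with $q\ge2$ arbitrary and fixed.

Let $y_0=\log(x_0/K)<0$, and let $\mu$ be the zero of $b$. Then
$$
|\mu|\le C\sigma^2,\qquad b(y)=\lambda(1-e^{m(y-\mu)}).
$$
For a continuous function $F$, possibly depending on the parameters, write $F\in\mathcal C_j$ if
$$
|F(y)|\le C\min(|y|,1)^j(1+e^{Ly})
$$
with uniform constants $C,L\ge0$. Let $\bar y_t$ solve $\bar y'=b(\bar y)$ with $\bar y_0=y_0$, and put $D_t=Y_t-\bar y_t$.

**Lemma A.1.** *For each $L\ge0$, $\|D_t(1+e^{LD_t})\|_q\le C\sigma$. For $F\in\mathcal C_j$ and $j\ge0$,*
$$
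\|F(Y_t)\|_q\le C(\sigma^j+e^{-ct}),\qquad\|F\|_{L^q(\pi)}\le C\sigma^j.
$$

*Proof.* The curve $\bar y_t$ moves monotonically to $\mu$ within a fixed compact set, on which $b'\le-c$. Thus $|\bar y_t|\le C(\sigma^2+e^{-ct})$. Moreover $D_0=0$ and
$$
dD_t=\lambda_t(1-e^{mD_t})\,dt+\sigma\,dB_t,\qquad \lambda_t=\alpha e^{m\bar y_t}\in[c,C].
$$
Let $\mathcal L_t$ be the generator of this equation. We may take $q$ to be an even integer. Set $V(z)=(e^{(L+1)z}-e^{-\varepsilon z})^q$.

As $z\to+\infty$, the ratio $\mathcal L_tV/V$ tends to $-\infty$. As $z\to-\infty$, it tends to $-q\varepsilon\lambda_t+q^2\varepsilon^2\sigma^2/2$, which is at most $-c$ for a small fixed $\varepsilon>0$. Both limits are uniform in the parameters. So $\mathcal L_tV\le-cV$ outside a fixed compact interval.

On that interval, $V\asymp z^q$ and $\mathcal L_tV\le-cz^q+C\sigma^2z^{q-2}$. Young's inequality now gives
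$$
\mathcal L_tV\le-cV+C\sigma^q\quad\text{on }\mathbb R.
$$
Itô's formula for $e^{ct}V(D_t)$, with localization, yields $\mathbb EV(D_t)\le C\sigma^q$. This proves the first claim. The second follows from $Y_t=\bar y_t+D_t$, and the third from Fatou's lemma as $t\to\infty$. ∎

The next lemma separates the growth phase from the equilibrium phase.

**Lemma A.2.** *For $F\in\mathcal C_j$ with $j\ge1$,*
$$
\int_0^TF(Y_t)\,dt=\mathcal U(F)+T\pi(F)+\mathcal R(F),\qquad\|\mathcal R(F)\|_q\le C(\sigma+\sigma^j\sqrt T),
$$
*where $\mathcal U(F)$ is deterministic, linear in $F$, and bounded by $C$. Suppose that $T\to\infty$, $\sigma\to0$, $\theta$ converges, and $F$ converges locally uniformly. Then*
$$
\mathcal U(F)\to\int_{y_0}^0\frac{F(y)\,dy}{\alpha(1-e^{my})},\tag{A.1}
$$
*where the right side is evaluated at the limits.*

*Proof.* Put $\bar F=F-\pi(F)$ and
$$
v(y)=\frac2{\sigma^2p(y)}\int_{-\infty}^y\bar Fp=-\frac2{\sigma^2p(y)}\int_y^\infty\bar Fp,\qquad u(y)=\int_0^yv.
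$$
Then $\frac12\sigma^2u''+bu'=\bar F$. Itô's formula gives the decomposition with
$$
\mathcal U(F)=u(\bar y_T)-u(y_0),\qquad\mathcal R(F)=u(Y_T)-u(\bar y_T)-\sigma\int_0^Tv(Y_t)\,dB_t.
$$

Let $\omega=\sigma+\min(|y-\mu|,1)$. We claim that
$$
|v(y)|\le C\omega^{j-1}(1+e^{Ly}).\tag{A.2}
$$
Use the formula for $v$ that integrates away from $\mu$. Accordingly, the sign $\pm$ below is $+$ if $y\ge\mu$ and $-$ otherwise. For $r\ge0$,
$$
|b(y\pm r)|\ge c\big(\min(|y-\mu|,1)+\sigma\mathbf 1_{r\ge\sigma}\big).
$$
Hence $\int_0^z|b(y\pm r)|\,dr\ge c(\omega z-\sigma^2)$, and
$$
\frac{p(y\pm z)}{p(y)}\le Ce^{-c\omega z/\sigma^2},\qquad z\ge0.
$$
For $y\ge\mu$ we also have $|b(y+r)|\ge cr$, so $p(y+z)/p(y)\le e^{-cz^2}$. The geometric mean of the two bounds shows that, in this case, the last display remains true with an extra factor $e^{Lz}$ on its left side.

Since $|\pi(F)|\le C\sigma^j$ and $\min(|y|,1)\le C\omega$, we obtain
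$$
|v(y)|\le\frac{C(1+e^{Ly})}{\sigma^2}\int_0^\infty(\omega+z)^je^{-c\omega z/\sigma^2}dz.
$$
This gives (A.2), because $\sigma^2/\omega\le\omega$.

By (A.2), $\mathcal U(F)$ is bounded. By (A.2) and Lemma A.1,
$$
\|u(Y_T)-u(\bar y_T)\|_q\le C\sigma,\qquad\|v(Y_t)\|_q\le C(\sigma^{j-1}+e^{-ct}).
$$
The Burkholder–Davis–Gundy and Minkowski inequalities give the bound on $\mathcal R(F)$.

Finally, for fixed $y<0$,
$$
v(y)=2\int_0^\infty\bar F(y-\sigma^2z)\exp\Big(-2\int_0^zb(y-\sigma^2r)\,dr\Big)dz\longrightarrow\frac{F(y)}{\alpha(1-e^{my})}
$$
by dominated convergence. Since $\bar y_T\to0$ and $v$ is uniformly bounded on compact sets, (A.1) follows. ∎

### A.3. Proof of Theorem 3.2

Indices $i,j$ range over $\{1,2\}$ if $K$ is known, and over $\{0,1,2\}$ otherwise. Put
$$
\tau_i=\frac1{1+\sigma^{2i}T},\qquad N_i=\frac1{\sigma^2\tau_i},\qquad N=N_2=\sigma^{-2}+\sigma^2T.
$$
Then $N\ge2\sqrt T$ and $N_i\ge cN$.

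*Step 1: an exact formula for the likelihood.* For $\theta'=(\alpha',s,K')\in\Theta^*$, define
$$
\kappa'=s\alpha'(K/K')^s,\qquad \beta'=\alpha'[(K/K')^s-1],
$$
$$
h_0=\sqrt{N_0}\,\beta',\qquad h_1=\sqrt{N_1}\,(\kappa'-\kappa),\qquad h_2=\sqrt N\,\frac{\kappa'}\kappa(s-m).
$$
If $K$ is known, then $\beta'=0$. These relations can be inverted near $\theta$, using
$$
\alpha'=\kappa'/s-\beta'.\tag{A.3}
$$
So, for large $T$, each $h$ in a given bounded set corresponds to a point $\theta^h\in\Theta^*$ with $|\theta^h-\theta|=O(N^{-1/2})$.

Set $e_0=1$, $e_1=\phi_m$ and $e_2=\kappa(\phi_s-\phi_m)/(s-m)$, with $e_2=\kappa\,\partial_m\phi_m$ at $s=m$. Since $\partial_s^k\phi_s(y)=\int_0^yz^ke^{sz}dz$, both $e_i$ and $\partial_se_i$ belong to $\mathcal C_i$.

We have $g_{\theta'}(Ke^y)=-\beta'-\kappa'\phi_s(y)$, and so $(g_\theta-g_{\theta'})(Ke^y)=\sum_ih_iN_i^{-1/2}e_i(y)$. Therefore
$$
l_T(\theta')-l_T(\theta)=h^\top W(s)-\tfrac12h^\top M(s)h,\tag{A.4}
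$$
where
$$
W_i(s)=-\sqrt{\tau_i}\int_0^Te_i(Y_t)\,dB_t,\qquad M_{ij}(s)=\sqrt{\tau_i\tau_j}\int_0^T(e_ie_j)(Y_t)\,dt.
$$
Itô's formula expresses these stochastic integrals through ordinary integrals, so they can be differentiated in $s$ path by path. Lemma A.1 and the Burkholder–Davis–Gundy inequality give
$$
\|W(s)\|_q+\|\partial_sW(s)\|_q+\|\partial_sM(s)\|_q\le C.\tag{A.5}
$$
Integrating in $s$ gives $\|\sup_s|W(s)|\|_q\le C$.

Put $S_{ij}=\sigma^{-i-j}\pi(e_ie_j)$ and $\mathcal U(1)=0$, and define
$$
\bar M_{ij}(s)=\sqrt{\tau_i\tau_j}\;\mathcal U(e_ie_j)+\sqrt{(1-\tau_i)(1-\tau_j)}\;S_{ij}.
$$
Then $M_{00}=\bar M_{00}$. For $j\ge1$,
$$
\sqrt{\tau_i\tau_j}\,(\sigma+\sigma^{i+j}\sqrt T)\le C\sigma\sqrt{\tau_j}\le CN^{-1/2}.
$$
Apply Lemma A.2 to $e_ie_j$ and to $\partial_s(e_ie_j)$. By Fubini's theorem, $\mathcal R$ commutes with integration in $s$. We obtain
$$
\big\|\sup_s|M(s)-\bar M(s)|\big\|_q\le CN^{-1/2}.\tag{A.6}
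$$

*Step 2: the limit matrices.* Call a sequence *regular* if $T\to\infty$ and $\theta,\sigma,s,\tau_1,\tau_2$ all converge. Every sequence with $T\to\infty$ has a regular subsequence, and $\tau_0\to0$ along it. We claim that along a regular sequence $\bar M(s)$ has a positive definite limit $M^*$. In formulas for limits, parameters denote their limiting values.

If $\lim\sigma>0$, then all $\tau_i\to0$ and $M^*=\lim S$. This matrix is positive definite, because the $e_i$ vanish to different orders at $0$ and so are linearly independent.

If $\sigma\to0$, the central limit theorem for the gamma law gives $Y/\sigma\Rightarrow\xi\sim\mathcal N(0,1/(2\kappa))$ under $\pi$. Lemma A.1 provides uniform integrability. Hence $S$ tends to the positive definite Gram matrix of $1,\xi,\kappa\xi^2/2$:
$$
S_{00}=1,\quad S_{11}=\frac1{2\kappa},\quad S_{22}=\frac3{16},\quad S_{02}=\frac14,\quad S_{01}=S_{12}=0.\tag{A.7}
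$$
By (A.1), the matrix $(\mathcal U(e_ie_j))_{i,j\in\{1,2\}}$ tends to a positive definite Gram matrix $U$. Thus
$$
x^\top M^*x\ge c\sum_i\tau_ix_i^2+c\sum_i(1-\tau_i)x_i^2=c|x|^2,
$$
which proves the claim.

By extracting subsequences, we conclude that the smallest eigenvalue of $\bar M(s)$ is bounded away from zero for large $T$, uniformly in $\theta,\sigma,s$.

*Step 3: identification of $J_T$.* Take $s=m$. We show that along a regular sequence
$$
J_T/N\to1/(M^{*-1})_{22}.\tag{A.8}
$$
This also gives $J_T\asymp N$.

Put $f=Z\log(Z/\rho)$. Then $e_2=\frac12\sigma^2[f-(Z-\rho)]$, and $e_1$ is a multiple of $Z-\rho$. The gamma moments give
$$
\mathbb Ef=\nu d,\qquad\operatorname{Cov}(f,Z)=\nu(d+1),\qquad\mathbb Ef^2=\nu(\nu+1)[\psi'(\nu+1)+d^2]+2\nu d.
$$
So the squared $L^2$ distance from $f$ to the span of $1$ and $Z$ is $\Lambda$.

In the orthonormal basis $1,(Z-\nu)/\sqrt\nu$ of that span, the projection of $f$ is $(\nu d,\sqrt\nu(d+1))$, while $Z-\rho$ is $(-1/m,\sqrt\nu)$. The squared distance from $f$ to the multiples of $Z-\rho$ is therefore
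$$
\Lambda+\frac{\nu(\rho d+1/m)^2}{\nu+m^{-2}}.
$$
In both cases of (3.2), it follows that $\gamma=1/(S^{-1})_{22}$. This proves (A.8) when $\lim\sigma>0$. Together with (A.7), it also shows that $\gamma\to\gamma_0$ as $\sigma\to0$.

When $\sigma\to0$, the substitution $w=e^{my}$ in (A.1) gives
$$
U_{11}=\frac{a_0}{\kappa m^2},\qquad U_{12}=-\frac{a_1}{m^3},\qquad U_{22}=\frac{\alpha a_2}{m^3}.
$$
By (A.7), the Schur complement is
$$
\frac1{(M^{*-1})_{22}}=\tau_2\Big(U_{22}-\frac{\tau_1U_{12}^2}{\tau_1U_{11}+(1-\tau_1)/(2\kappa)}\Big)+(1-\tau_2)\gamma_0.
$$
Along the sequence, $(1-\tau_1)/\tau_1=\sigma^2T$ and $1/N=\sigma^2\tau_2$. So this expression is the limit of $J_T/N$.

*Step 4: the MLE.* Let $\hat h$ be the vector $h$ associated with $\hat\theta$. By Step 2 and (A.6), for large $T$ there is an event $\Omega_T$ with $\mathbb P(\Omega_T^c)\le CN^{-q/2}$ on which $M(s)\ge c\,\mathrm{Id}$ for all $s$.

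The right side of (A.4) is nonnegative at $\hat\theta$. Hence $|\hat h|\le C\sup_s|W(s)|$ on $\Omega_T$. Using (A.3) on $\Omega_T$, and the boundedness of $\Theta^*$ on its complement, we get
$$
\|\hat m-m\|_q+\|\hat\alpha-\alpha\|_q\le CN^{-1/2}.\tag{A.9}
$$

Now take a regular sequence with $s=m$, and write $W=W(m)$ and $M=M(m)$. By the Cauchy–Schwarz inequality,
$$
|W(s)-W|^2\le|s-m|\int|\partial_rW(r)|^2dr,
$$
and likewise for $M$. By (A.5), uniformly over bounded $h$,
$$
l_T(\theta^h)-l_T(\theta)=Q(h)+o_P(1),\qquad Q(h)=h^\top W-\tfrac12h^\top Mh.\tag{A.10}
$$
The vector $W$ is the terminal value of a continuous martingale whose bracket $M$ tends to $M^*$ in probability. The martingale central limit theorem gives $W\Rightarrow\mathcal N(0,M^*)$.

Both $\hat h$ and $h^\circ=M^{-1}W$ are bounded in probability. Since $\hat\theta$ maximizes $l_T$, (A.10) implies
$$
\tfrac12(\hat h-h^\circ)^\top M(\hat h-h^\circ)=Q(h^\circ)-Q(\hat h)\le o_P(1).
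$$
Thus $\hat h\Rightarrow\mathcal N(0,M^{*-1})$, and $\sqrt N(\hat m-m)=\hat h_2+o_P(1)$. With (A.8) and (A.9), this proves (i) along regular sequences, and hence along all sequences.

*Step 5: the lower bound.* We use the Hájek–Le Cam theorem in the following form [15, Theorem 3.11.5]. Suppose that (A.10) holds for each $h$, with $M\to M^*>0$ in probability and $W\Rightarrow\mathcal N(0,M^*)$. Suppose also that a functional $\zeta$ satisfies $\sqrt N(\zeta(\theta^h)-\zeta(\theta))\to a^\top h$. Then every sequence of estimators satisfies
$$
\sup_{I\text{ finite}}\ \liminf\ \max_{h\in I}\ N\,\mathbb E_{\theta^h}\big(\tilde\zeta-\zeta(\theta^h)\big)^2\ge a^\top M^{*-1}a.\tag{A.11}
$$
Apply this with $\zeta=m$, along a regular sequence that realizes the lower limit in (ii). Here $a^\top h=h_2$, and each $\theta^h$ eventually lies in $O$. Statement (ii) follows from (A.8). ∎

### A.4. Proof of Theorem 3.3

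Consider first a regular sequence with $\sigma^2\sqrt T\to z\in(0,\infty)$. Then $\sigma\to0$ and $\sigma^2T\to\infty$, so (3.3) gives
$$
\frac{J_T}{\sqrt T}\to\frac{A(\theta)}z+\gamma_0z\ \ge\ 2\sqrt{\gamma_0A(\theta)},\tag{A.12}
$$
with equality at $z^2=A(\theta)/\gamma_0$. In this regime $N/N_0\to0$ and $N/N_1\to0$. By (A.3), uniformly over bounded $h$,
$$
\sqrt N(\alpha'-\alpha)=-\frac\alpha mh_2+o(1).\tag{A.13}
$$
By Step 4, the mean squared errors of $\hat m$ and $\hat\alpha$ are then asymptotic to $1/J_T$ and $(\alpha/m)^2/J_T$.

*Upper bounds.* Take a regular sequence that realizes the upper limit of $\sqrt T$ times the maximal risk of the MLE. After passing to a subsequence, $\sigma^2\sqrt T$ has a limit in $[0,\infty]$. If that limit is $0$ or $\infty$, then $N/\sqrt T\to\infty$, and the scaled risk tends to zero by (A.9). Otherwise (A.12) gives the stated bounds.

*Lower bounds.* Fix $\theta$ interior to $\Theta$ and take $\sigma_T^4=A(\theta)/(\gamma_0T)$, so that equality holds in (A.12). Theorem 3.2(ii) gives the lower bound $1/(2\sqrt{\gamma_0A(\theta)})$ for $m$. For $\alpha$, (A.11) and (A.13) give the same bound multiplied by $(\alpha/m)^2$. Since $A$ is continuous and positive, the suprema over interior points equal the maxima over $\Theta$. ∎

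### A.5. Proof of Theorem 3.4

*Step 1: the first estimator.* For $v_0>v_1>v_2>0$ and $s>0$, set
$$
\ell_i=\log(e^{sv_i}-1),\qquad\Phi(s)=\ell_0-2\ell_1+\ell_2.
$$
If $v_i=-\log x(i\Delta)$, then $\Phi(m)=0$ by (1.1).

We have $s\,\partial_s\ell_i=k(\ell_i)$, where $k(\ell)=(1+e^{-\ell})\log(1+e^\ell)$. This function is strictly convex, since $k'(\ell)=1-e^{-\ell}\log(1+e^\ell)$ is strictly increasing. At any zero of $\Phi$, the point $\ell_1$ is the midpoint of $\ell_0\ne\ell_2$, so $\Phi'>0$ there. Hence the zero is unique.

By the implicit function theorem, $m$ is a locally Lipschitz function of $(v_1,v_2)$. It is therefore Lipschitz on the compact set of values generated by $\Theta$.

Because $b$ is decreasing, $|\bar y_t-\log x(t)|\le\sigma^2t/2$. Lemma A.1 gives $\|Y_{i\Delta}-\log x(i\Delta)\|_2\le C\sigma$ for $i=1,2$. The fitted pair is at most twice as far from the true pair as the observed pair is. Thus
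$$
\|\tilde m_1-m\|_2\le C\sigma.\tag{A.14}
$$

*Step 2: sample averages.* For $F=e^y\phi_m$ with $j=1$, and for $F=\chi$ with $j=2$, we claim that
$$
\|\langle F\rangle-\pi(F)\|_2\le C(\sigma^jn^{-1/2}+e^{-cn}).\tag{A.15}
$$
Let $Y^*$ be a stationary solution driven by $B$, with $Y_0^*$ independent of $B$.

Every log-concave law $\pi$ on $\mathbb R$ satisfies $\operatorname{Var}_\pi f\le12\operatorname{Var}_\pi(Y)\,\pi(f'^2)$ for smooth $f$ [2]. Here $\operatorname{Var}_\pi Y\le C\sigma^2$ by the first bound of Lemma A.1 and Fatou's lemma. The Dirichlet form is $\frac12\sigma^2\pi(f'^2)$, so the spectral gap is at least $c$. Consequently
$$
|\operatorname{Cov}(F(Y_0^*),F(Y_t^*))|\le C\sigma^{2j}e^{-ct},
$$
and (A.15) holds for $Y^*$.

To pass to $Y$, note that (2.2) and the mean value theorem give
$$
|Y_t-Y_t^*|\le\frac1m\,\big|e^{-my_0}-e^{-mY_0^*}\big|\;e^{-m(\lambda t+\sigma B_t)}\,\big(e^{mY_t}+e^{mY_t^*}\big).
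$$
Fix a sufficiently small $\eta>0$. The moment
$$
\mathbb Ee^{-3\eta mY_0^*}=\rho^{3\eta}\,\Gamma(\nu-3\eta)/\Gamma(\nu)
$$
is uniformly bounded, since $\nu\ge c$ and $\rho\le C\nu$. Also $\mathbb Ee^{-3\eta m(\lambda t+\sigma B_t)}\le e^{-ct}$. Hölder's inequality and Lemma A.1 give $\mathbb E|Y_t-Y_t^*|^\eta\le Ce^{-ct}$.

Every moment of $Y_t-Y_t^*$ is uniformly bounded, so interpolation gives $\|Y_t-Y_t^*\|_4\le Ce^{-ct}$. Both functions $F$ satisfy $|F(y)-F(y')|\le C|y-y'|(1+e^{Ly}+e^{Ly'})$. This proves (A.15).

*Step 3: the second estimator.* Since $(e^yp)'=-2\kappa\sigma^{-2}\phi_me^yp$, we have $\pi(e^y\phi_m)=0$. Also $\partial_s\phi_s(y)\ge c\min(y^2,1)$, so the derivative of $s\mapsto\langle e^y\phi_s\rangle$ is at least $c\langle\chi\rangle$. By the definition of $\tilde m_2$,
$$
c\,\langle\chi\rangle\,|\tilde m_2-m|\le2|\langle e^y\phi_m\rangle|.\tag{A.16}
$$

*Step 4: the selection rule.* The Gaussian limit used for (A.7), together with compactness, gives $\pi(\chi)\asymp\sigma^2$. Let $\mathcal B$ be the event
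$$
|\langle\chi\rangle-\pi(\chi)|>\tfrac12\max\big(\pi(\chi),n^{-1/2}\big).
$$
By (A.15) and Chebyshev's inequality,
$$
\mathbb P(\mathcal B)\le C\min(n^{-1},\sigma^4)+Ce^{-cn}\le C/N+Ce^{-cn}.
$$
As $\tilde m$ is bounded, $\mathcal B$ contributes at most a constant multiple of this to the risk. Outside $\mathcal B$ there are two cases.

- If $\tilde m_1$ is selected, then $\pi(\chi)\le2n^{-1/2}$, so $\sigma^2\le C/N$. By (A.14), this case contributes at most $C/N$.
- If $\tilde m_2$ is selected, then $\pi(\chi)\ge n^{-1/2}/2$ and $\langle\chi\rangle\ge\pi(\chi)/2$. In particular $\sigma^4n\ge c$. By (A.15) and (A.16), this case contributes at most $C\sigma^{-4}(\sigma^2/n+e^{-cn})$. This is bounded by $C/N+Ce^{-cn}$, with a smaller $c$.

This proves the risk bound. The minimax statement follows from $N\ge2\sqrt T$ and the lower bound of Theorem 3.3. ∎

## References

[1] F. Baltazar-Larios, F. Delgado-Vences, S. Diaz-Infante and E. Lince Gomez, *Statistical inference for a stochastic generalized logistic differential equation*, arXiv:2405.03815 (2024).

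[2] S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.* 27 (1999), 1903–1921.

[3] A. P. Browning, D. J. Warne, K. Burrage, R. E. Baker and M. J. Simpson, Identifiability analysis for stochastic differential equation models in systems biology, *J. R. Soc. Interface* 17 (2020), 20200652.

[4] J. A. Capitán, A. Megías and C. Sardón, *Cotangent-lift inference of stochastic microbial dynamics*, arXiv:2611.14423 (2026).

[5] F. Clark, B. W. Brook, S. Delean, H. R. Akçakaya and C. J. A. Bradshaw, The theta-logistic is unreliable for modelling most census data, *Methods Ecol. Evol.* 1 (2010), 253–262.

[6] N. Cufaro Petroni, S. De Martino and S. De Siena, *Logistic and θ-logistic models in population dynamics: general analysis and exact results*, arXiv:2004.10478 (2020).

[7] F. Delgado-Vences, F. Baltazar-Larios et al., Inference for a discretized stochastic logistic differential equation and its application to biological growth, *J. Appl. Stat.* 50 (2023).

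[8] J. Gurland, An inequality satisfied by the gamma function, *Skand. Aktuarietidskr.* 39 (1956), 171–172.

[9] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[10] Yu. A. Kutoyants, *Identification of Dynamical Systems with Small Noise*, Kluwer, 1994.

[11] Yu. A. Kutoyants, *Statistical Inference for Ergodic Diffusion Processes*, Springer, 2004.

[12] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[13] L. Polansky, P. de Valpine, J. O. Lloyd-Smith and W. M. Getz, Likelihood ridges and multimodality in population growth rate models, *Ecology* 90 (2009), 2313–2320.

[14] F. J. Richards, A flexible growth function for empirical use, *J. Exp. Bot.* 10 (1959), 290–301.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[16] G. N. Watson, A note on gamma functions, *Proc. Edinburgh Math. Soc.* 11 (1959), Notes, 7–9.

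[17] K. Yang and Y. Wu, *Exact global minimax risk near nonidentification*, arXiv:2610.32546 (2026).
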